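# Within-individual edges of pooled minimum spanning trees, with applications to two-sample tests for repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based tests for repeated measurements pool $l$ observations from each of $N$ individuals and build $m$ successive minimum spanning trees. They assess day-to-day variability through the edges that join two observations of the same individual. We determine how many such edges there are when individuals are sampled from a fixed population without ties.

For Euclidean observations that are i.i.d. given an individual effect, let $\Lambda$ be one plus the $\chi^2$ information between the effect and one observation. For fixed $m$, the count converges to a Poisson law with mean $m(l-1)\Lambda$ if $\Lambda<\infty$, and diverges if $\Lambda=\infty$. If $m\to\infty$ and $m=o(N)$, the count divided by $m(l-1)$ is consistent for $\Lambda$ in both cases. The Poisson limit extends to serially dependent data under a trace-class condition. It also holds on any Polish space, including Wasserstein space, when the repeated measures have a bounded continuous density relative to the product of the pooled marginals.

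In the Euclidean random-effects model with fixed $m$, the within-individual statistic of Zhang, Merikangas, Li and Shou is asymptotically normal under the null exactly when $\Lambda=\infty$. When $\Lambda<\infty$ and the groups share a marginal density in dimension at least two, we obtain the joint limit of all six of their statistics. None of the six tests is then consistent.

## 1. Introduction

A wearable device records the same person on many days, and groups of people may differ in how closely their days resemble one another. Zhang et al. (2021) developed two-sample tests for such data. They represent each day by a density, build a similarity graph on all days of all individuals, and split it into a between-individual graph $G_{\rm out}$ and a within-individual graph $G_{\rm in}$. The statistic built from $G_{\rm in}$ is intended to detect differences in within-individual covariance. Its limit theory assumes that $|G_{\rm in}|$ has the same order as the number of individuals.

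We ask how large $G_{\rm in}$ actually is, and which feature of the population its size measures.

Edge-count tests go back to Friedman and Rafsky (1979). Henze and Penrose (1999) found the population limit of the between-sample count for independent observations. Chen and Friedman (2017) and Zhu and Chen (2024) gave conditions on a graph under which the permutation distribution is asymptotically Gaussian. None of these results describes the within-individual edges of a dependent sample.

The closest results that we know concern matching. Wang et al. (2021) showed that the number of correctly matched subjects in fingerprinting studies is approximately Poisson(1) under exchangeability. For dependent scalar pairs matched by rank, the number of correct matches was studied by Goel and Ramalingam (1989) and Zolotuhina (2000). Mukherjee (2016) obtained Poisson limits for fixed points of random permutations, with mean equal to the diagonal integral of a limiting density. A diagonal integral appears below as well, but our data have no ordering, and whether a pair is an edge can depend on the whole sample.

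We show that the limiting count is governed by the trace of the operator that predicts one day from another. It involves neither the metric nor the dimension. In Euclidean random-effects models, finiteness of this trace is necessary and sufficient for a Poisson limit. When the trace is finite, a fixed number of trees gives the within-individual test a stochastically bounded number of edges, however many individuals are recruited.

In the same models, we show that a finite trace also makes the between-individual statistics asymptotically insensitive to the dependence between days, provided the marginals agree and the degrees are nondegenerate. Kernel statistics behave differently, since hidden dependence changes their null distribution (Hang et al., 2026). This part adapts a permanent inequality of Han and Niles-Weed (2024) and is related to the broken sample problem (Bai and Hsing, 2005). All proofs are in the Supplement.

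## 2. The number of within-individual edges

### 2.1. Sampling model and similarity graph

Let $\mathcal D$ be a complete separable metric space. Individuals $u=1,\dots,N$ are i.i.d. draws from a fixed population. Individual $u$ belongs to group $g_u=k$ with probability $p_k>0$, $k=1,2$, and then has observations $(X_{u1},\dots,X_{ul})\sim\tilde P_k$. Here $l\ge2$ is fixed. The group sizes $n_1,n_2$ are therefore binomial. We write $n=Nl$.

The statistics below ignore the order of the days. After a random shuffle we may thus take each $\tilde P_k$ to be exchangeable. Let $P$ be the law of $X_{11}$. We assume throughout that there are no tied observations, that is, $P$ has no atoms and $\Pr(X_{11}=X_{12})=0$.

For a finite set $S\subset\mathcal D$, scan its pairs in order of increasing distance, ordering equal distances by a fixed measurable rule. Put each pair into the first of $m$ forests $F_1,\dots,F_m$ in which it closes no cycle, and discard it if there is no such forest. The union $G(S)$ is the $m$-MST.

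Let $G$ be the $m$-MST of all $n$ observations. Its edges within an individual form $G_{\rm in}$, and the others form $G_{\rm out}$. Let $R_{{\rm in},k}$ and $R_{{\rm out},k}$ count the edges of these two graphs with both ends in group $k$.

The case $\mathcal D=\mathbb R^d$, with Euclidean distance, includes histograms recorded through finitely many quantiles under the Wasserstein distance.

### 2.2. A trace measure of within-individual dependence

Let $L_k(x,y,z)$, with $z\in\mathcal D^{l-2}$, denote the density of $\tilde P_k$ with respect to $P^{l}$. We use either of two conditions, each required for $k=1,2$.

**Condition A.** $\mathcal D=\mathbb R^d$, and $L_k$ exists and has the form
$$L_k(x,y,z)=\langle\varphi_k(x,z),\psi_k(y,z)\rangle ,$$
where $\varphi_k,\psi_k\in L^2(P^{l-1};\mathcal H)$ for a separable Hilbert space $\mathcal H$.

**Condition B.** $\mathcal D$ is arbitrary, and $L_k$ exists and is bounded and continuous.

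Under either condition, define
$$\Lambda_k=\int L_k(x,x,z)\,P(dx)\,P^{l-2}(dz),\qquad \Lambda=p_1\Lambda_1+p_2\Lambda_2 .$$
Under Condition A, $\Lambda_k$ is the trace of the operator $K_k$ on $L^2(P)$ given by
$$\langle f,K_kf'\rangle=E\{f(X_{11})f'(X_{12})\mid g_1=k\}.$$

We speak of a *random-effects model* if an individual in group $k$ first receives an effect $\theta\sim\pi_k$ in a standard Borel space, and then has i.i.d. days with law $Q_\theta$. In this model put $r_\theta=dQ_\theta/dP$ and
$$\Lambda_k=\iint r_\theta(x)^2\,P(dx)\,\pi_k(d\theta),$$
with $\Lambda_k=\infty$ if $Q_\theta\not\ll P$ with positive probability. Thus $\Lambda-1$ is the $\chi^2$ information between $\theta$ and one observation.

In $\mathbb R^d$, a random-effects model with $\Lambda<\infty$ satisfies Condition A with the same $\Lambda_k$. To see this, take $\mathcal H=L^2(\pi_k)$ and let $\varphi_k(x,z)=\psi_k(x,z)$ be the function $\theta\mapsto r_\theta(x)\prod_j r_\theta(z_j)^{1/2}$.

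### 2.3. Limits of the within-individual counts

**Theorem 2.1.** *Assume Condition A or B, and let $N\to\infty$.*

1. *If $m$ is fixed, then $(R_{{\rm in},1},R_{{\rm in},2})$ converges in distribution to $(W_1,W_2)$, where the $W_k$ are independent Poisson variables with means $m(l-1)p_k\Lambda_k$.*
2. *If $m\to\infty$ and $m=o(N)$, then $R_{{\rm in},k}/m\to(l-1)p_k\Lambda_k$ in probability.*

The converse needs no regularity. In particular, it covers singular $Q_\theta$.

**Theorem 2.2.** *In a random-effects model on $\mathbb R^d$ with $\Lambda=\infty$, we have $|G_{\rm in}|/m\to\infty$ in probability whenever $1\le m=o(N)$.*

Together the two theorems cover all Euclidean random-effects models without ties.

**Corollary 2.3.** *Consider a random-effects model on $\mathbb R^d$. For fixed $m$, $|G_{\rm in}|$ is bounded in probability if and only if $\Lambda<\infty$, and its limit is then Poisson with mean $m(l-1)\Lambda$. If $m\to\infty$ and $m=o(N)$, then*
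$$\frac{|G_{\rm in}|}{m(l-1)}\longrightarrow\Lambda\in[1,\infty]\quad\text{in probability.}$$

Two days per individual therefore suffice to estimate the $\chi^2$ information carried by an effect that is never observed.

## 3. Asymptotic distributions of the test statistics

Let $D_{uv}$ be the number of edges between individuals $u$ and $v$, with $D_{uu}$ the number within $u$. Put $D_u=\sum_{v\ne u}D_{uv}$, and let $\bar D$ be the average of the $D_u$. Following Zhang et al. (2021), let $Z_{\rm in}$, $Z_{{\rm out},w}$ and $Z_{{\rm out},d}$ be the standardizations of
$$R_{{\rm in},1},\qquad (n_2-1)R_{{\rm out},1}+(n_1-1)R_{{\rm out},2},\qquad R_{{\rm out},1}-R_{{\rm out},2}$$
under permutation of the individuals' labels. A statistic with zero permutation variance is set to zero.

Their six statistics are $T_{\rm in}=|Z_{\rm in}|$, $Z_{{\rm out},w}$, $T_{{\rm out},d}=|Z_{{\rm out},d}|$,
$$M_{\rm out}=\max(T_{{\rm out},d},\kappa Z_{{\rm out},w}),\qquad M=\max(T_{\rm in},\alpha M_{\rm out}),$$
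and the Mahalanobis form $S_R$ of the three $Z$'s, with a generalized inverse if needed. Here $\alpha,\kappa>0$ are constants. Their Condition C1 requires $|G_{\rm in}|$ to be of order $N$.

With $W_1,W_2$ as in Theorem 2.1 and $0/0=0$, define
$$\zeta=\frac{p_2W_1-p_1W_2}{\sqrt{p_1p_2(W_1+W_2)}} .$$

**Theorem 3.1.**

1. *For fixed $m$, $|G_{\rm in}|/N\to0$ almost surely for every population in Section 2.1.*
2. *Under Condition A or B and for fixed $m$, $Z_{\rm in}\to\zeta$ in distribution. The rejection probability of the nonrandomized permutation test based on $T_{\rm in}$ has upper limit at most $1-e^{-m(l-1)\Lambda}$.*
3. *In a random-effects model on $\mathbb R^d$ with $\tilde P_1=\tilde P_2$ and fixed $m$, $Z_{\rm in}$ is asymptotically standard normal if and only if $\Lambda=\infty$.*
4. *Under Condition A or B, if $m\to\infty$, $m=o(N)$ and $\Lambda_1\ne\Lambda_2$, then the permutation test based on $T_{\rm in}$ is consistent.*

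For $Z_{{\rm out},d}$ we need the between-individual part of their nondegeneracy Condition C2.

**Condition V.** For some $c>0$, $\Pr\{\sum_u(D_u-\bar D)^2\ge cN\}\to1$.

**Theorem 3.2.** *Consider a random-effects model on $\mathbb R^d$ with $\Lambda<\infty$ in which both groups have one-day marginal $P$. Let $m$ be fixed. Let $Z',Z''$ be standard normal variables, independent of each other and of $\zeta$. Then $(Z_{{\rm out},w},Z_{\rm in})\to(Z',\zeta)$ in distribution. Under Condition V,*
$$(Z_{{\rm out},w},\,Z_{{\rm out},d},\,Z_{\rm in},\,S_R)\longrightarrow(Z',\,Z'',\,\zeta,\,Z'^2+Z''^2+\zeta^2)$$
*in distribution. Condition V holds whenever $d\ge2$ and $P$ has a Lebesgue density.*

Under the assumptions of this theorem, including Condition V, the three between-individual tests keep their nominal asymptotic level even when the groups have different dependence between days. Also, $\Pr(\zeta=0)>0$, so none of the six tests has power tending to one at a fixed positive critical value.

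## 4. Examples

### 4.1. Gaussian random effects

Suppose that both groups are Gaussian with a common mean and total covariance $\Sigma$, and that group $k$ has nonsingular within-individual covariance $\Sigma_{W,k}$. In one dimension with intraclass correlation $\rho$, Mehler's formula gives $K_k$ the eigenvalues $1,\rho,\rho^2,\dots$. Simultaneous diagonalization then gives
$$\Lambda_k=\det\Sigma/\det\Sigma_{W,k},$$
the reciprocal of the population version of Wilks' lambda.

Take $d=1$, $p_1=p_2$, intraclass correlations $0.5$ and $0.6$, and the values $m=9$, $l=5$ used by Zhang et al. The limiting counts have means $36$ and $45$. A normal approximation to these two variables puts the limiting power of $T_{\rm in}$ at level $0.05$ near $0.17$.

### 4.2. Trace versus covariance

Let each day's density be $N(2U,(1+V)^2)$, with $U,V$ independent and uniform on $[0,1]$. The Wasserstein distance is then Euclidean in $(2U,V)$. In group 1, let the $U$'s have an exchangeable Gaussian copula with correlation $\rho\in(0,1)$, and let the $V$'s be i.i.d. and independent of the $U$'s. In group 2, exchange these roles.

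The Wasserstein covariances differ by a factor of four, but $\Lambda_1=\Lambda_2=1/(1-\rho)$. By Theorem 3.2, for fixed $m$ all six statistics have the same limit as when both groups follow $\tilde P_1$.

Conversely, let days in $\mathbb R^d$ be independent within each group, with marginals $P_1\neq P_2$. Then
$$\Lambda_1=1+p_2^2c,\qquad \Lambda_2=1+p_1^2c,\qquad c=\int\Big(\frac{dP_1-dP_2}{dP}\Big)^2dP>0 .$$
If $p_1\ne p_2$, $m\to\infty$ and $m=o(N)$, then $T_{\rm in}$ rejects with probability tending to one, although both covariances are zero.

### 4.3. An exactly repeated trait

In the main simulations of Zhang et al., each individual has a continuously distributed scale parameter that is the same on every day. Each $Q_\theta$ is then supported on a $P$-null hyperplane, so $\Lambda=\infty$. Condition C1 fails, but Theorem 3.1(3) justifies the normal null limit of $Z_{\rm in}$ in that design.

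## 5. Discussion

Under our conditions, the within-individual graph measures a trace, and the precision of that measurement is governed by the number of trees. To compare traces consistently, one should let $m$ grow with $N$.

These are limits for a fixed population. In high dimensions $\Lambda$ can be far larger than $N$, and the Poisson regime will not then be reached. We have not obtained rates of convergence, and we do not claim the converse in Theorem 2.2 for infinite-dimensional spaces.

## Supplement A. Proofs of theorems

Constants $C$ do not depend on $N$, and they depend on $m$ only when $m$ is fixed. We write "$x\sim y$ in $S$" if $xy$ is an edge of $G(S\cup\{x,y\})$. As in Stone (1977), partition $\mathbb R^d\setminus\{0\}$ into $\gamma$ cones such that $|y-y'|<\max(|y|,|y'|)$ whenever $y,y'$ lie in the same cone.

### A.1. Deterministic properties of the $m$-MST

A degree bound of order $m$ is stated in Remark 3 of Zhu and Chen (2024). We prove it in part (b), because the later trees are built from an incomplete graph and the usual argument for $m=1$ does not apply to them.

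**Lemma A.1.**

(a) *If $S\subset S'$ and $x\sim y$ in $S'$, then $x\sim y$ in $S$. Any $s$ vertices span at most $ms$ edges. The first $m$ pairs scanned at a vertex are edges.*

(b) *In $\mathbb R^d$, every degree is at most $20\gamma m$.*

(c) *Let the empirical measures of $n$-point sets $S_n$ converge weakly to $P$, and let $m=o(n)$. Then $(2mn)^{-1}\sum\delta_{(x,y)}$, summed over ordered adjacent pairs of $G(S_n)$, converges weakly to the law of $(X,X)$ with $X\sim P$. The maximum degree is $o(mn)$.*

*Proof.* (a) A pair is rejected by $F_1,\dots,F_j$ exactly when it is rejected by $F_1,\dots,F_{j-1}$ and its ends are joined by a path of earlier pairs also rejected by $F_1,\dots,F_{j-1}$. By induction, rejection persists when points are added. The second claim holds because $G$ is a union of $m$ forests. For the third, a vertex with fewer than $m$ edges is isolated in some forest.

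(b) Let $y_1,\dots,y_s$ be the neighbors of $x$ in one cone at $x$, in scanning order. Call $y_i$ *light* if it has at most $4m$ neighbors among these points. By (a), at least $s/2$ of them are light.

Suppose that $y_i,y_j$ are light and $8m+1<i<j$. Some $y_h$ with $h\le 8m+1$ is adjacent to neither. The pairs $y_hy_i$ and $y_hy_j$ are shorter than $xy_j$ and were discarded. So $y_i$ and $y_j$ are already connected in every forest when $xy_j$ is scanned, and $xy_i$, $xy_j$ must lie in different forests. Hence $s/2\le 8m+1+m$.

(c) Fix $\varepsilon,\eta>0$. Choose $J$ open sets of diameter less than $\varepsilon$ whose union has $P$-mass greater than $1-\eta$. Stop the scan after all pairs shorter than $\varepsilon$.

Suppose that one of these sets contains $s$ points, of which the largest number in a single component of $F_m$ is $s-t$. Pairs of these points in different components are edges of $G$, and there are at least $st/2$ such pairs. Thus $t\le2m$. The components of $F_m$ refine those of every $F_j$. For large $n$, each forest therefore has at most $J(2m+1)+\eta n$ components.

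Since $\eta$ is arbitrary, $G$ has $mn(1-o(1))$ edges shorter than $\varepsilon$, out of at most $mn$ in total. Orient each forest towards its roots. Every out-degree is at most $m$, so the distribution of the tail of a uniform edge is within $o(1)$ of the empirical measure in total variation. This proves weak convergence. The limit has atomless marginals, so the largest marginal atom tends to zero. This gives the degree bound. ∎

Part (c) applies almost surely to our samples.

### A.2. The influence of an individual's other days

Let $k_N(x,y)$ be the probability that $x\sim y$ in a set of $\lfloor N/3\rfloor$ i.i.d. points from $P$. By Lemma A.1(a), this bounds the probability that $x\sim y$ in any set containing the first days of $\lfloor N/3\rfloor$ independent individuals. Define
$$\nu_N(dx,dy)=(N/m)\,k_N(x,y)\,P(dx)P(dy).$$

The integral $\int k_N(x,y)P(dy)$ is an expected degree of $x$ divided by $\lfloor N/3\rfloor+1$. Lemma A.1 therefore gives
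$$\nu_N(\mathcal D^2)\le C,\quad\text{and in }\mathbb R^d\text{ both marginals of }\nu_N\text{ are at most }CP. \tag{A.1}$$
Applying part (c) with an arbitrary added point gives, for fixed $m$,
$$\sup_x\int k_N(x,y)P(dy)\to0 . \tag{A.2}$$

Write $Y_u=X_{u1}$, and let $B_I$ be the set of observations of the individuals in $I$. Put
$$a(j)=\Pr(Y_1\sim Y_2\text{ in }B_{\{3,\dots,j\}}),\qquad b(j)=\Pr(Y_1\sim Y_2\text{ in }B_{\{1,\dots,j\}}).$$

**Lemma A.2.** *Assume Condition A or B and $m=o(N)$. Then $E|G_{\rm in}|=O(m)$. If $j/N\to1$, both $a(j)$ and $b(j)$ equal $(2+o(1))m/(lN)$.*

*Proof.* Let $L=p_1L_1+p_2L_2$. It is either bounded or at most $\sum_k\{|\varphi_k(x,z)|^2+|\psi_k(y,z)|^2\}$. By (A.1),
$$E|G_{\rm in}|\le Cm\int L\,d\nu_N\,dP^{l-2}=O(m).$$
For a sample of $j$ individuals, $l^2\binom j2b(j)=E|G|-E|G_{\rm in}|$. Lemma A.1(c) now gives the claim for $b$. Also $a\ge b$, so it remains to bound $a$ from above.

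Given $Y_1=x$, the other days of individual 1 have density $L(x,\cdot)$ with respect to $P^{l-1}$. Draw $s=\lfloor\sqrt N\rfloor$ independent proposals from $P^{l-1}$, and accept a proposal $w$ with probability $\min\{1,L(x,w)/\sqrt s\}$. The first accepted proposal has density proportional to $\min\{L(x,\cdot),\sqrt s\}$.

The true other days can therefore be coupled to equal one of the proposals, except with a probability $\varepsilon_N(x)$ that tends to zero for $P$-almost every $x$. The convergence is uniform if $L$ is bounded. Do the same independently for individual 2.

The proposals consist of $2s(l-1)$ i.i.d. points independent of $Y_1,Y_2$. We may regard them as the first days of further individuals. Monotonicity gives
$$a(j)\le b\big(j-2s(l-1)\big)+\frac mN\int\{\varepsilon_N(x)+\varepsilon_N(y)\}\,d\nu_N .$$
The integral tends to zero by (A.1). ∎

### A.3. Proof of Theorem 2.1

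We verify an approximate form of the Poisson characterization of Chen (1975). Write $R=(R_{{\rm in},1},R_{{\rm in},2})$ and $\lambda_k=m(l-1)p_k\Lambda_k$, and let $e_1,e_2$ be the unit vectors.

**Lemma A.3.** *Assume Condition A or B and $m=o(N)$. Let $f$ be a function on $\mathbb Z^2$ with $|f|\le1$ and Lipschitz constant at most $C/m$. Let $H$ be a statistic with $|H|\le1$ that is symmetric in individuals and days, and that changes by $o(1)$, uniformly, when one individual is added or removed. Then*
$$E\{R_{{\rm in},k}\,f(R-e_k)H\}=\lambda_kE\{f(R)H\}+o(m). \tag{A.3}$$

*Proof.* Take $N'=N+l-1$ individuals, and let $R',H'$ refer to this sample. Put $Y=(Y_1,\dots,Y_l)$ and $B=B_{\{l+1,\dots,N'\}}$. Let $R^*,H^*$ refer to the $N-1$ individuals in $B$ together with an artificial individual $Y$ in group $k$. Since $Y\sim P^l$, the left side of (A.3) equals
$$N\tbinom l2p_k\,E\big[L_k(Y)\,I(Y_1\sim Y_2\text{ in }B\cup Y)\,f(R^*-e_k)H^*\big]. \tag{A.4}$$

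*Step 1: reduction to a bounded continuous weight.* Under Condition A, approximate $\varphi_k,\psi_k$ in $L^2$ by bounded continuous $\varphi',\psi'$, and put $F=\langle\varphi',\psi'\rangle$. By (A.1) and the Cauchy–Schwarz inequality,
$$\int|L_k-F|\,d\nu_N\,dP^{l-2}\le C\big(\|\varphi_k-\varphi'\|\,\|\psi_k\|+\|\varphi'\|\,\|\psi_k-\psi'\|\big). \tag{A.5}$$
The diagonal integrals of $L_k$ and $F$ differ by at most a bound of the same form. So it suffices to treat (A.4) with a bounded continuous $F$ in place of $L_k$. Under Condition B, take $F=L_k$.

*Step 2: replacing the edge event.* Let $\mathcal E=\{Y_1\sim Y_2\text{ in }B_{\{1,\dots,N'\}}\}$. The event in (A.4) contains $\mathcal E$ and is contained in $\{Y_1\sim Y_2\text{ in }B\}$. By Lemma A.2, replacing it by $\mathcal E$ changes (A.4) by $o(m)$. We may likewise replace $H^*$ by $H'$.

*Step 3: averaging.* The factor $f(R')H'$ is symmetric. We may therefore average $F(Y)I_{\mathcal E}$ over all ordered choices of $l$ observations from distinct individuals. Choices that repeat an individual are negligible, because $E|G_{\rm in}|=O(m)$. Lemma A.1(c) and bounded convergence give
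$$E\{F(Y)I_{\mathcal E}f(R')H'\}=\frac{2m}{lN}\Big[\int F(x,x,z)\,dP^{l-1}\;E\{f(R')H'\}+o(1)\Big].$$
Taking $f=H=1$, we have already proved that
$$E|G_{\rm in}|=m(l-1)\Lambda+o(m)\quad\text{whenever }m=o(N). \tag{A.6}$$

*Step 4: stability of the counts.* Fix $\delta\in(0,1/2)$. Let $T=\{1,\dots,\lfloor\delta N\rfloor\}$, with complement $T^c$ in $\{1,\dots,N'\}$. Let $R^0$ be the count vector of the sample $T^c$. Define $\Delta$ as the sum of two numbers:

- the number of within-individual edges of $G(B_{T^c})$ that are absent from the graph of all $N'$ individuals;
- the number of within-individual pairs $x,y$ from $T$ with $x\sim y$ in $B_{T^c}$.

By (A.6) and exchangeability, the first has mean $\delta m(l-1)\Lambda+o(m)$. The second has mean at most $C\delta m$, as in Lemma A.2. Thus $E\Delta\le(C\delta+o(1))m$.

By monotonicity, both $R'$ and the count vector of the $N$ individuals $l,\dots,N'$ are within $\Delta$ of $R^0$ in $\ell^1$ distance. Hence
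$$E\{f(R')H'\}=E\{f(R)H\}+O(\delta)+o(1).$$

On $\mathcal E$ we also have $|R^*-e_k-R'|\le2\Delta+J$, where $J$ counts the edges of $G(B\cup Y)$ inside $Y$ other than $Y_1Y_2$. Passing to subsequences, assume that $m\to\infty$ or that $m$ is fixed. In the first case $J/m\to0$ uniformly. In the second, use two disjoint thirds of the sample and (A.2) to get
$$\Pr(\mathcal E,\,J>0)\le\sum_{\{i,j\}\ne\{1,2\}}E\{k_N(Y_1,Y_2)k_N(Y_i,Y_j)\}=o(1/N). \tag{A.7}$$

It remains to control $\Delta$ on the rare event $\mathcal E$. Let $e(T)$ count the between-individual edges of the full graph with both ends in $T$. Since $\Delta$ is symmetric in the individuals of $T$ and in their days,
$$E\{I_{\mathcal E}\min(1,\Delta/m)\}=\frac{E\{e(T)\min(1,\Delta/m)\}}{l^2\binom{|T|}2}.$$
Given the unordered collection of individuals, $T$ is a uniform subset. So $e(T)$ has conditional mean at most $\delta^2mlN'$. Edges with no individual in common are negatively correlated, so its conditional variance is at most $\sum_uD_u^2$. This has expectation $o(m^2N^2)$ by Lemma A.1(c).

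The last display is therefore at most $(C\delta+o(1))m/N$. Replacing $f(R^*-e_k)$ by $f(R')$ thus changes (A.4) by at most $(C\delta+o(1))m$. Apply Step 3 and let $\delta\to0$. ∎

For fixed $m$, take $f$ to be the indicator of $j\in\mathbb Z_{\ge0}^2$. Then
$$(j_k+1)E\{I(R=j+e_k)H\}=\lambda_kE\{I(R=j)H\}+o(1).$$
Iterating, and using the tightness of $R$, gives
$$E\{I(R=j)H\}=\Pr\{(W_1,W_2)=j\}\,EH+o(1). \tag{A.8}$$
With $H=1$ this is part 1.

For part 2, take $H=1$ and let $f(j)$ be $(j_k-\lambda_k)/m$ truncated to $[-1,1]$. Writing $x=(R_{{\rm in},k}-\lambda_k)/m$, equation (A.3) gives $E\min(x^2,|x|)\to0$. ∎

### A.4. Proof of Theorem 2.2

Put $a=m/(4n)$. Say that $y$ is *close* to $x$ if the closed ball about $x$ of radius $|x-y|$ has $P$-mass at most $a$. We first prove that
$$\Pr(X_{12}\text{ is close to }X_{11})/a\to\infty. \tag{A.9}$$

Along refining finite partitions that generate the Borel sets, $\sum_AE\{Q_\theta(A)^2\}/P(A)$ increases to $\Lambda=\infty$. By inner regularity, this sum can be made arbitrarily large using finitely many disjoint compact sets $A\subset\operatorname{supp}P$ of positive mass. Fix such sets. Choose $\varepsilon>0$ so that the $\varepsilon$-neighborhood of each $A$ has mass at most $2P(A)$.

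Draw $\lceil3/a\rceil$ auxiliary points from $P$, and let $z(x)$ be the one nearest to $x$. Call $x$ *good* if $|x-z(x)|<\varepsilon$ and the open ball about $x$ of radius $|x-z(x)|$ has mass at most $a$. Each $x\in\operatorname{supp}P$ is good with probability at least $1-e^{-3}-o(1)$.

Classify the good points of $A$ by $z(x)$ and by their cone at $z(x)$. With probability tending to one there are at most $7\gamma P(A)/a$ classes. If $x,y$ are in one class and $x$ is the farther from $z(x)$, then $|x-y|<|x-z(x)|$, so $y$ is close to $x$. By the Cauchy–Schwarz inequality,
$$\sum_{\text{classes }A'\subset A}Q_\theta(A')^2\ge\frac{a\,Q_\theta(\text{good points of }A)^2}{7\gamma P(A)} .$$
Taking expectations and summing over $A$ gives
$$\liminf\frac{2\Pr(X_{12}\text{ is close to }X_{11})}{a}\ge\frac{1-2e^{-3}}{7\gamma}\sum_A\frac{E\{Q_\theta(A)^2\}}{P(A)} .$$
This proves (A.9).

For an observation $x$, let $O_x$ be the closed ball about $x$ that reaches the nearest other day of the same individual. Call $x$ a *candidate* if $P(O_x)\le a$. By (A.9), the expected number $\mu$ of candidates satisfies $\mu/m\to\infty$. Let $M_x$ count the observations of other individuals in $O_x$, and set
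$$w_x=I(x\text{ is a candidate})(1-M_x/m)_+,\qquad \Psi=\sum_xw_x .$$
If $w_x>0$, Lemma A.1(a) gives a within-individual edge at $x$. Hence $|G_{\rm in}|\ge\Psi/2$. Also $E\Psi\ge(1-na/m)\mu=3\mu/4$.

Let $\Psi^{(u)}$ be the value after individual $u$ is resampled. Then
$$(\Psi-\Psi^{(u)})_+\le\#\{\text{candidates of }u\}+\frac1m\sum_{z\text{ new}}\#\{x\text{ not from }u:\ w_x>0,\ z\in O_x\}.$$
The expectations of the right side sum over $u$ to at most $\mu+na\mu/m=5\mu/4$.

The right side is also bounded by a constant. Among the points counted in one cone at $z$, the farthest has all the others in its ball, and that ball holds fewer than $m+l$ observations. The Efron–Stein inequality now gives
$$\operatorname{Var}\Psi\le\sum_uE(\Psi-\Psi^{(u)})_+^2\le C\mu .$$
Thus $\Psi\ge\mu/2$ with probability tending to one. ∎

### A.5. Proof of Theorem 3.1

By Lemma A.1(c), only $o(N)$ edges are longer than $\varepsilon$ when $m$ is fixed. The limiting proportion of within-individual pairs at distance at most $\varepsilon$ tends to zero with $\varepsilon$. This proves part 1.

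The permutation moments give
$$Z_{\rm in}=\frac{R_{{\rm in},1}-n_1|G_{\rm in}|/N}{\big\{\frac{n_1n_2}{N(N-1)}\big(\sum_uD_{uu}^2-|G_{\rm in}|^2/N\big)\big\}^{1/2}} .$$
In part 2, the expected number of individuals with $D_{uu}\ge2$ is at most
$$CN\sum_{\{i,j\}\ne\{1,2\}}E\{L(Y)k_N(Y_1,Y_2)k_N(Y_i,Y_j)\}.$$
This tends to zero by (A.5) and (A.7). So $\sum_uD_{uu}^2=|G_{\rm in}|$ with probability tending to one, and Theorem 2.1 gives the limit $\zeta$. The test cannot reject when $G_{\rm in}$ is empty, which gives the power bound.

In part 3, if $\Lambda<\infty$ the limit $\zeta$ has an atom at zero. If $\Lambda=\infty$, part 1 and Theorem 2.2 give
$$\sum_uD_{uu}^2-|G_{\rm in}|^2/N\ge|G_{\rm in}|(1-|G_{\rm in}|/N)\to\infty$$
in probability. Given the observations and $n_1$, the statistic $R_{{\rm in},1}$ is the total of a simple random sample of bounded scores, with variance tending to infinity. Such totals are asymptotically normal (Hájek, 1960).

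In part 4, the numerator of $Z_{\rm in}$ is $m(l-1)p_1p_2(\Lambda_1-\Lambda_2)+o_P(m)$. The denominator is $O_P(\sqrt m)$ and is positive with probability tending to one. The permutation critical values are bounded, by Chebyshev's inequality. ∎

### A.6. Proof of Theorem 3.2

We first show that a pooled sample is nearly determined, in law, by finitely many cell counts. The permanent bound in the proof follows Han and Niles-Weed (2024). We apply it after magnifying the part of each density that varies within cells.

**Lemma A.4.** *Consider $N$ individuals from one random-effects population with marginal $P$ and $\Lambda<\infty$, and let $\varepsilon>0$. There is a finite partition such that, for it and for each of its finite refinements, the following holds for large $N$. Redrawing every observation from $P$ conditioned on its cell changes the law of the unordered pooled sample by at most $\varepsilon$ in total variation.*

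*Proof.* The operator $K=E(r_\theta\otimes r_\theta)$ is compact. Its fixed functions are those that are $Q_\theta$-almost surely constant for almost every $\theta$. They are spanned by the indicators of a finite partition, and each individual stays in one part. Treating the parts separately, we may assume that $K$ has norm $\beta<1$ on the orthogonal complement of the constants.

Let $\tau\ge1$, and let $\Pi$ be conditional expectation given a finite partition. By martingale convergence, we can choose the partition so that
$$\tau E\|(I-\Pi)r_\theta\|^2\le(1-\sqrt\beta)^2/4.$$
This persists under refinement. Put $\Gamma=\Pi+\sqrt\tau(I-\Pi)$.

Condition on the effects, and list the densities of the $n$ observations as $r_1,\dots,r_n$. The randomly ordered sample has density $h=\operatorname{Sym}(r_1\otimes\dots\otimes r_n)$. After redrawing, its density is $\Pi^{\otimes n}h$. The operator $\Gamma^{\otimes n}$ commutes with symmetrization and with $\Pi^{\otimes n}$, and it is at least $\sqrt\tau$ on the kernel of $\Pi^{\otimes n}$. Hence
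$$\tau\|h-\Pi^{\otimes n}h\|^2\le\|\Gamma^{\otimes n}h\|^2=\frac{\operatorname{perm}(\langle\Gamma r_i,\Gamma r_j\rangle)}{n!}=\frac1{n!}E_\omega\prod_i|\langle\Gamma r_i,\omega\rangle|^2 .$$
Here $\omega$ is a standard complex Gaussian vector on the span of the $\Gamma r_i$, and the last equality is Wick's formula.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_i\Gamma r_i\otimes\Gamma r_i$. By the arithmetic–geometric mean inequality, the right side is at most
$$\frac1{n!}E_\omega\Big(\sum_j\mu_j|\omega_j|^2\Big)^n=\sum_{i_1+i_2+\dots=n}\ \prod_j\mu_j^{i_j}\le\mu_1^n\prod_{j\ge2}(1-\mu_j/\mu_1)^{-1}.$$

Write $\Gamma r_{\theta_u}=1+s_u$. The $s_u$ are i.i.d., centered and orthogonal to the constants. Let $\bar s$ be their average, and let $\hat\Sigma=N^{-1}\sum_us_u\otimes s_u$. When $\|\hat\Sigma\|<1$, the Schur complement formula and interlacing give
$$1\le\mu_1\le1+\frac{\|\bar s\|^2}{1-\|\hat\Sigma\|},\qquad\mu_2\le\|\hat\Sigma\|,\qquad\sum_{j\ge2}\mu_j\le\operatorname{tr}\hat\Sigma .$$
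Consequently
$$\tau\|h-\Pi^{\otimes n}h\|^2\le\exp\Big\{\frac{n\|\bar s\|^2+\operatorname{tr}\hat\Sigma}{1-\|\hat\Sigma\|}\Big\}.$$

By the choice of partition, $\|E\hat\Sigma\|^{1/2}\le(1+\sqrt\beta)/2$ and $\operatorname{tr}E\hat\Sigma=NE\|\bar s\|^2\le\Lambda$. Apply the law of large numbers to $\hat\Sigma$ and Markov's inequality to $N\|\bar s\|^2$. For large $N$, with probability at least $1-\varepsilon/2$, the exponential is bounded by a constant that depends only on $\varepsilon,\beta,\Lambda$ and $l$. Taking $\tau$ large completes the proof. ∎

We now prove the theorem. Degrees are bounded, so for large $n$ the complement of $G$ is connected and $|G|=m(n-1)$. Together with monotonicity, this shows that adding or removing one individual changes $O(1)$ edges.

Let $\hat p=n_1/N$, $\xi_x=I(x\text{ is in group 1})-\hat p$ and $\delta(x)=\deg(x)-2m$. Define
$$U=\sum_{xy\in G}\xi_x\xi_y,\qquad V=\sum_x\xi_x\delta(x),\qquad\sigma^2=\frac1n\sum_x\delta(x)^2 .$$
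For bounded measurable $f$,
$$n^{-1}\sum_x\delta(x)f(x)\to0\quad\text{in probability}. \tag{A.10}$$
For continuous $f$ this is Lemma A.1(c). The general case follows by approximation in $L^1(P)$, since $\delta$ is bounded.

*Step 1: the permutation variances.* We claim that
$$\sum_{u<v}D_{uv}^2=mn+o_P(n),\qquad\sum_u(D_u-\bar D)^2=n\sigma^2+o_P(n). \tag{A.11}$$

For the first claim it suffices to show that $\Pr(D_{12}\ge2)=o(1/N)$. Two distinct edges use two different days of one individual, say individual 2. Their joint probability is at most $E\{k_N(X_{1i},X_{21})k_N(X_{1j},X_{22})\}$. Splitting according to whether $L(X_{21},\dots,X_{2l})\le t$ bounds this by
$$Ct/N^2+(C/N)\Pr\{L(X_{21},\dots,X_{2l})>t\}.$$
Let $N\to\infty$ and then $t\to\infty$.

For the second claim, $|G_{\rm in}|=O_P(1)$ reduces the problem to showing that $N^{-1}\sum_u\delta(X_{u1})\delta(X_{u2})\to0$. This average has variance $O(1/N)$ by the Efron–Stein inequality, so we need only its mean.

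Let $B$ be the observations of $N-1$ individuals, and let $2m+\delta_B(x)$ be the degree of $x$ in $G(B\cup\{x\})$. Suppose that one or two new individuals are added to $B$, and that $x$ is one of their observations. Then $E|\delta(x)-\delta_B(x)|\to0$. Indeed, the expected number of edges from $x$ to $B$ that are lost is at most $n\{a(N)-b(N+1)\}=o(1)$ by Lemma A.2. The expected number of edges from $x$ to the new observations is $O(1/N)$.

With $K=p_1K_1+p_2K_2$, adding one individual therefore gives
$$E\{\delta(X_{11})\delta(X_{12})\}=E\langle\delta_B,K\delta_B\rangle+o(1).$$
Adding two individuals and using symmetry gives, for bounded $f$,
$$E\langle\delta_B,f\rangle^2=E\Big\{n^{-1}\sum_x\delta(x)f(x)\Big\}^2+o(1)\to0 .$$
Since $\delta_B$ is bounded and $K$ is compact, $E\langle\delta_B,K\delta_B\rangle\to0$. This proves (A.11).

Subtracting the permutation mean from $R_{{\rm out},1}-R_{{\rm out},2}$ leaves $V+O_P(1)$. Its permutation variance is $\frac{n_1n_2}{N(N-1)}\sum_u(D_u-\bar D)^2$. Also,
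$$(1-\hat p)R_{{\rm out},1}+\hat pR_{{\rm out},2}=\sum_{xy\in G_{\rm out}}\xi_x\xi_y+\hat p(1-\hat p)|G_{\rm out}| .$$
So the weighted count, divided by $N-2$ and centered, equals $U+O_P(1)$. By Theorem 2.1 of Zhang et al. (2021), its permutation variance is
$$\frac{n_1n_2(n_1-1)(n_2-1)}{N(N-1)(N-2)(N-3)}\Big\{\sum_{u<v}D_{uv}^2-\frac{\sum_u(D_u-\bar D)^2}{N-2}-\frac{2|G_{\rm out}|^2}{N(N-1)}\Big\}.$$
Define
$$\tilde U=\frac{U}{p_1p_2\sqrt{mn}},\qquad\tilde V=\frac{V}{\sqrt{p_1p_2\,n\max(\sigma^2,c')}} ,$$
where $c'>0$ is small. Then $Z_{{\rm out},w}=(1+o_P(1))\tilde U+o_P(1)$. Under Condition V, $\Pr(\sigma^2\ge c')\to1$ and $Z_{{\rm out},d}=(1+o_P(1))\tilde V+o_P(1)$.

*Step 2: normality.* The pair $(\tilde U,\tilde V)$ depends only on the two unordered samples. Apply Lemma A.4 to both groups with a common partition, discarding null cells. At a cost of $2\varepsilon$ in total variation, we may work with the redrawn sample.

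The redrawn sample still has marginal $P$, so (A.10) holds for it. Given its pooled points and the group counts in each cell, the labels are uniform within cells. Because the two marginals agree, the proportion of group 1 in each cell is $\hat p+O_P(n^{-1/2})$.

Now label the same points independently, with probability $\hat p$ of group 1. In each cell, flip a uniformly chosen set of surplus labels to reach the required count. This produces the correct labeling law with $O_P(\sqrt n)$ flips.

Given both sets of counts, the flipped set is uniform within each cell. By (A.10), $V$ changes by $o_P(\sqrt n)$. Only $O_P(1)$ edges have both ends flipped. The remaining change in $U$ is a linear form in the unflipped $\xi_x$, with $O_P(\sqrt n)$ bounded nonzero coefficients. Given the counts and the flipped set, this form has mean $O_P(1)$ and variance $O_P(\sqrt n)$. So $U$ also changes by $o_P(\sqrt n)$.

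Under independent labels, $U$ and $V$ are conditionally centered and uncorrelated. Their conditional variances are $\hat p^2(1-\hat p)^2|G|$ and $\hat p(1-\hat p)n\sigma^2$. Each linear combination of $\tilde U,\tilde V$ is a sum of $O(n)$ terms of size $O(n^{-1/2})$ with a dependency graph of bounded degree. Such sums are asymptotically normal (Chen and Shao, 2005, Theorem 3.4). Letting $\varepsilon\to0$, we conclude for the original sample that $\tilde U\to Z'$ and, under Condition V, that $(\tilde U,\tilde V)\to(Z',Z'')$.

*Step 3: independence.* Adding or removing an individual changes $\tilde U$ and $\tilde V$ by $O(n^{-1/2})$. We may therefore take $H=\exp\{i(s\tilde U+t\tilde V)\}$ in (A.8), which gives independence from $(W_1,W_2)$. The only nonzero permutation correlation among the three $Z$'s is between $Z_{{\rm out},d}$ and $Z_{\rm in}$ (Zhang et al., 2021, Section 2.3). It is the sample correlation of the $D_u$ and the $D_{uu}$, which is $O_P(N^{-1/2})$ under Condition V. This gives the limit of $S_R$.

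*Step 4: Condition V.* Suppose that $d\ge2$ and $P$ has a density. Let $O$ be a ball of radius $Cn^{-1/d}$ about $x$. By Minkowski's inequality and the Lebesgue differentiation theorem, for $P$-almost every $x$,
$$\Pr(X_{11},X_{12}\in O)\le\Big[\int_O\{Er_\theta(y)^2\}^{1/2}P(dy)\Big]^2=O(n^{-2}).$$
So, seen from an observation at such an $x$ and magnified by $n^{1/d}$, the other observations converge to a homogeneous Poisson process of positive intensity.

Take three small balls centered at coplanar unit vectors with mutual angles $120^\circ$. With positive probability, each contains exactly $m$ points of this process and there is no other point within distance 3 of the origin. Each of these $3m$ points then has $x$ as its $m$th nearest neighbor, so $\deg(x)\ge3m$ by Lemma A.1(a).

Fatou's lemma gives $\liminf E\sigma^2>0$, and the Efron–Stein inequality gives $\operatorname{Var}\sigma^2=O(1/N)$. Condition V follows from (A.11). ∎
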